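# A Short Convergence Proof for a Zeroth-Order Method for Quotients of Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quotient $\|Av\|^2/\|Bv\|^2$ can be maximized without adjoints by exact line searches along directions drawn uniformly from the unit sphere. Bresch proved that, almost surely, the resulting values increase to the largest generalized eigenvalue and the iterates approach the corresponding eigenspace. We prove this theorem in a few lines, for every initial vector and all eigenvalue multiplicities. The sampled direction is itself a candidate in the line search, so the method does at least as well as the best of its independent samples. No derivatives, step-size formulas, spherical cap estimates or conditional distributions are needed. A variation of the argument gives global convergence of the multi-sample method.

## 1 Introduction

Operator norms and generalized eigenvalues are often needed when a linear map can be evaluated but its adjoint cannot. A recent family of methods [1, 2, 4] handles this situation by repeatedly maximizing a Rayleigh quotient over the plane spanned by the current iterate and a random direction. Since the quotient generally has nonoptimal critical points, the basic question is whether the values tend to the global maximum. For directions sampled from the whole sphere, the affirmative answer is the main theorem of Bresch [1, Thm. 3.7].

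**Existing Convergence Proofs.** The proof in [1] follows the plan of [2, 4] and has three stages.

1. Null-set arguments treat degenerate steps and eigenspaces of large dimension [1, Lem. 3.3, Prop. 3.3].
2. A Taylor bound, a moment identity and a subsequence argument show that the values converge to some eigenvalue [1, Thm. 3.5, Lem. 3.6, Prop. 3.4].
3. A spherical cap estimate, uniform in the current iterate, excludes all eigenvalues but the largest [1, Lem. 3.8].

The shortest earlier route we know applies the third stage at every accuracy. This is indicated in [1, Rem. 3.5], and is carried out for tangent sampling and a simple leading eigenvalue by Bresch and Melnyk [3, Prop. 2.5] on their way to linear rates. That route still constructs a set of successful directions for each iterate, bounds its measure uniformly, and conditions step by step. A related analysis for continuous objectives [6] assumes that a certain gap parameter is positive.

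**Pure Random Search.** We compare the method with pure random search, which keeps the best of a sequence of independent samples. The event to be estimated then involves the samples alone, and all three stages become unnecessary.

The ingredients are classical. Pure random search goes back to Brooks [5], and Solis and Wets [7] prove global convergence for general schemes whose update is no worse than both the old iterate and the new sample. Our probabilistic step is the simplest case of their argument, and we give it in full. The comparison (4) below is a basic property of Rayleigh–Ritz steps. For a tangent direction it appears in the proof of [3, Lem. 2.1], where it serves an ascent estimate, and it is implicit in one line of the proof of [1, Thm. 3.7]. Our contribution is the observation that, applied to the unprojected samples, it replaces the auxiliary theory altogether.

**Contributions, Roadmap, and Scope.** After fixing notation in § 2 and recalling the method in § 3, we first prove the theorem of [1] in § 3.2. Second, in § 3.3 we adapt the idea to the $q$-sample method [1, Alg. 2]. This extension and its appendix are not used in the main proof. We do not address linear rates.

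## 2 Preliminaries

This section states the problem and the one identity we need. We write $\mathbb S^{d-1}$ for the Euclidean unit sphere and $\sigma$ for the uniform probability measure on it.

### 2.1 Optimization Problem

Let $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{\ell\times d}$ with $\operatorname{rank}(B)=d$. The task is to compute

$$
\lambda_1:=\max_{v\in\mathbb S^{d-1}}f(v),\qquad f(v):=\frac{\|Av\|^2}{\|Bv\|^2}. \tag{1}
$$

The function $f$ is continuous and scale invariant on $\mathbb R^d\setminus\{0\}$, so the maximum is attained. Its square root is the generalized operator norm $\|A/B\|$. A number $\lambda$ is a generalized eigenvalue if

$$
G_\lambda:=\{v\in\mathbb R^d\mid A^{\mathrm T}Av=\lambda B^{\mathrm T}Bv\}\neq\{0\}.
$$

### 2.2 Properties of the Objective

Put $E:=\lambda_1B^{\mathrm T}B-A^{\mathrm T}A$. By the definitions, $\ker E=G_{\lambda_1}$ and

$$
\langle v,Ev\rangle=\|Bv\|^2\bigl(\lambda_1-f(v)\bigr)\ge0,\qquad v\ne0. \tag{2}
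$$

Thus $E$ is symmetric positive semidefinite, and the maximizers of $f$ are exactly the nonzero vectors of $G_{\lambda_1}$. Every generalized eigenvalue is a value of $f$, so $\lambda_1$ is the largest one. This is Rayleigh's principle.

## 3 General Construction

In this section we recall the method of [1] in geometric form and prove its convergence.

> **Algorithm 1** (Full-sphere random line search [1, Alg. 1])
>
> **Initialize** with any $v^0\in\mathbb S^{d-1}$. For $k=0,1,2,\dots$:
>
> **Sample** $x^k\sim\sigma$, independently of the past.
>
> **Update**
> $$v^{k+1}\in\operatorname{argmax}\bigl\{f(w)\mid w\in\operatorname{span}\{v^k,x^k\}\cap\mathbb S^{d-1}\bigr\}. \tag{3}$$

### 3.1 Well-Definiteness of the Sequence

A maximizer in (3) exists by compactness, even if $x^k=\pm v^k$. Ties may be broken by any measurable rule.

The update in [1] is one such choice. For linearly independent $v^k,x^k$, it takes a leading generalized eigenvector $\xi\in\mathbb R^2$ of the Gram matrices of $AW$ and $BW$, where $W:=[v^k,x^k]$. It then normalizes $v^k+(\xi_2/\xi_1)x^k$, or returns $x^k$ if $\xi_1=0$. In both cases the result is a unit multiple of $W\xi$. By Rayleigh's principle for the pair $(AW,BW)$, this vector satisfies (3).

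### 3.2 Almost Sure Optimal Convergence

As in [1], the symbol $\nearrow$ denotes convergence of a nondecreasing sequence.

**Theorem 3.1** ([1, Thm. 3.7]). *For every $v^0\in\mathbb S^{d-1}$, the iterates of Alg. 1 almost surely satisfy*

$$
f(v^k)\nearrow\lambda_1\qquad\text{and}\qquad\operatorname{dist}(G_{\lambda_1},v^k)\to0\qquad\text{as }k\to\infty.
$$

*Proof.* Both $v^k$ and $x^k$ are candidates in (3), so

$$
\lambda_1\ge f(v^{k+1})\ge\max\{f(v^k),f(x^k)\}. \tag{4}
$$

Hence $f(v^k)\nearrow f_\infty$ for some $f_\infty\le\lambda_1$, and $f_\infty\ge f(x^j)$ for every $j$.

For $\varepsilon>0$, the set $U_\varepsilon:=\{x\in\mathbb S^{d-1}\mid f(x)>\lambda_1-\varepsilon\}$ is nonempty and open in the sphere, so $\sigma(U_\varepsilon)>0$. By independence of the samples,

$$
\mathbb P(f_\infty\le\lambda_1-\varepsilon)\le\mathbb P(x^0,\dots,x^{k-1}\notin U_\varepsilon)=\bigl(1-\sigma(U_\varepsilon)\bigr)^k\xrightarrow{k\to\infty}0.
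$$

Taking $\varepsilon=1,\frac12,\frac13,\dots$ gives $f_\infty=\lambda_1$ almost surely.

If $E=0$, then $G_{\lambda_1}=\mathbb R^d$ and the distance is zero. Otherwise, let $\mu$ be the smallest positive eigenvalue of $E$. Expanding $v^k$ in an orthonormal eigenbasis of $E$ and using (2), we get

$$
\mu\operatorname{dist}(G_{\lambda_1},v^k)^2\le\langle v^k,Ev^k\rangle\le\|B\|^2\bigl(\lambda_1-f(v^k)\bigr), \tag{5}
$$

and the right-hand side tends to zero almost surely. $\square$

**Remark 3.1** (Other Matrices and Sampling Laws). The proof works for any sampling law that gives positive mass to every nonempty open subset of the sphere. It also covers the quotient $\langle v,Cv\rangle/\langle v,Dv\rangle$ with $C$ symmetric and $D$ symmetric positive definite. In that case, take $E=\lambda_1D-C$ and replace $\|B\|^2$ by $\|D\|$ in (5).

**Remark 3.2** (Connection to [2] and [3]). For $B=I_d$, the method of [2], in the form [3, Eq. (2)], searches along $P_{v^k}y^k$, where $y^k$ is standard Gaussian and $P_v:=I_d-vv^{\mathrm T}$. Since

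$$
\operatorname{span}\{v^k,P_{v^k}y^k\}=\operatorname{span}\{v^k,y^k\},
$$

this is Alg. 1 with $x^k=y^k/\|y^k\|$. Thus the same proof gives $\|Av^k\|\to\|A\|$ almost surely, which is the first assertion of [2, Thm. 2.17].

### 3.3 Extension to the $q$-Sample Gradient Method

Let $r(v):=A^{\mathrm T}Av-f(v)B^{\mathrm T}Bv$. This residual is orthogonal to $v$ and vanishes exactly at generalized eigenvectors. The method [1, Alg. 2] draws fresh independent samples $x_1^k,\dots,x_q^k\sim\sigma$ and forms a positive multiple of $P_{v^k}z^k$, where

$$
z^k:=\sum_{i=1}^q\langle r(v^k),x_i^k\rangle\,x_i^k. \tag{6}
$$

If $P_{v^k}z^k=0$, it stops, and we continue the sequence of iterates as a constant. Otherwise $v^{k+1}$ is a unit maximizer of $f$ on $\operatorname{span}\{v^k,z^k\}$. Since

$$
\langle r(v^k),P_{v^k}z^k\rangle=\sum_{i=1}^q\langle r(v^k),x_i^k\rangle^2,
$$

almost surely the method stops only at a generalized eigenvector.

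Convergence to the critical set is shown in [1, Rem. 3.6], where a transfer of the single-sample theory is also suggested; see [4, § 3] for a similar informal argument. We give a complete proof of global convergence. Let

$$
N:=\bigcup_{\lambda<\lambda_1}G_\lambda .
$$

Initial vectors in $N$ must be excluded, because the method stops there at once. They form a $\sigma$-null set.

**Theorem 3.2.** *For every $q\ge1$ and $v^0\in\mathbb S^{d-1}\setminus N$, both conclusions of Thm. 3.1 hold for the $q$-sample method.*

The following lemma rules out premature stopping.

**Lemma 3.3.** *If $v^0\notin N$, then almost surely $v^k\notin N$ for all $k$.*

*Proof.* This is deferred to Appendix A. $\square$

*Proof of Thm. 3.2.* The values $f(v^k)$ are nondecreasing by construction. Fix $\varepsilon>0$. Choose an open convex cone $K\not\ni0$ around a maximizer of $f$, so narrow that $K\cap\mathbb S^{d-1}\subset U_\varepsilon$. Put $c:=\sigma(K\cap\mathbb S^{d-1})>0$.

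Condition on the past, and suppose $f(v^k)\le\lambda_1-\varepsilon$. By Lem. 3.3, almost surely $r(v^k)\ne0$ and the method has not stopped. For one of the signs $s\in\{-1,1\}$, the set

$$
\{x\in K\cap\mathbb S^{d-1}\mid s\langle r(v^k),x\rangle>0\}
$$

has measure at least $c/2$. With probability at least $(c/2)^q$, all $q$ samples lie in this set. Then $sz^k$ is a positive combination of vectors in $K$, so $sz^k\in K$ and

$$
f(v^{k+1})\ge f(z^k)>\lambda_1-\varepsilon.
$$

By monotonicity and induction,

$$
\mathbb P\bigl(f(v^k)\le\lambda_1-\varepsilon\bigr)\le\bigl(1-(c/2)^q\bigr)^k\to0.
$$

Hence $f(v^k)\nearrow\lambda_1$ almost surely, and the statement on the distance follows as in (5). $\square$

## 4 Conclusions

Both assertions of the convergence theorem in [1] follow from two inequalities. By (4), the method is at least as good as pure random search on the same samples. By (5), the objective error controls the distance to the leading eigenspace. Replacing a superlevel set by a convex cone extends the argument to several samples per step. The comparison ignores the gain from combining the iterate with the sample, so it does not explain the fast convergence seen in practice. That requires local estimates such as those in [3].

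## A Proofs

*Proof of Lem. 3.3.* The case distinction follows the single-sample arguments in [1, Prop. 3.3] and [4, Thm. 4.6]. We use induction and condition on the past, with $v^k=v\notin N$. If the method has stopped or stops now, then $v^{k+1}=v\notin N$. So assume it is still running and $r(v)\ne0$. There are finitely many generalized eigenvalues, so it suffices to fix one of them, $\lambda<\lambda_1$, and show that $v^{k+1}\notin G_\lambda$ almost surely. Note that $G_\lambda\ne\mathbb R^d$.

Suppose first that $\dim G_\lambda=d-1$. The symmetric matrix $A^{\mathrm T}A-\lambda B^{\mathrm T}B$ then has rank one. Its quadratic form is positive at a maximizer of $f$, so it is positive semidefinite. As $v$ is not in its kernel, $f(v^{k+1})\ge f(v)>\lambda$, and thus $v^{k+1}\notin G_\lambda$.

Suppose now that $\dim G_\lambda\le d-2$, and choose $n\ne0$ orthogonal to both $G_\lambda$ and $v$. If $v^{k+1}=av+bz^k$ lies in $G_\lambda$, then $b\ne0$ because $v\notin G_\lambda$. Therefore

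$$
0=\langle n,z^k\rangle=\sum_{i=1}^q\frac{\langle r(v),y_i\rangle\langle n,y_i\rangle}{\|y_i\|^2},
$$

where $x_i^k=y_i/\|y_i\|$ with independent standard Gaussian vectors $y_i$. After multiplication by $\prod_i\|y_i\|^2$, the right-hand side is a polynomial in $(y_1,\dots,y_q)$. It does not vanish when all $y_i$ equal one vector that is orthogonal to neither $r(v)$ nor $n$. The zero set of a nonzero polynomial has Lebesgue measure zero, so the event has probability zero. $\square$
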